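# Enumeration Versus Reweighting in Variance Penalizing Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

EBBoost reduces the squared mean plus $\lambda$ times the variance of the exponential loss by enumerating all weak learners. VadaBoost replaces the enumeration with one call to a learner on weighted data. This paper determines what can be lost when the weak learners are accessible only through exact weighted error minimization. For $0<\lambda<1$, we show that $k+1$ calls secure a fraction $(1-2^{-k})(3+\lambda)/4$ of the cost reduction of an EBBoost round. Exceeding $(3+\lambda)/4$ by any constant takes exponentially many calls in the worst case. The loss in accuracy can be far greater. For every $0<\lambda<1$ and $\epsilon>0$, we construct random problems with at most $M$ weak learners on which EBBoost, given $O(\log M)$ examples and stopped after a constant number of rounds, has expected test error at most $\epsilon$. Every algorithm that uses the same examples and $M^{1-\epsilon}$ calls has expected test error at least $1/2-\epsilon$. Neither obstruction occurs for $\lambda\in\{0,1\}$, or for $\lambda>1$ if negative weights are allowed.

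## 1 Introduction

A boosting algorithm such as AdaBoost [4] needs to know very little about its weak learners. It places weights on the training examples and asks a subroutine for a rule with small weighted error. This interface allows boosting to use classes that are much too large to list.

Sample variance penalization [7] trades the empirical mean of a loss against its empirical variance. Duchi and Namkoong [2] gave a convex surrogate for it, and Shivaswamy and Jebara brought it to boosting with EBBoost [10], which evaluates every weak learner in every round. In [11], Shivaswamy and Jebara observed that the selection rule of EBBoost does not decompose into weights on examples. They proposed VadaBoost, which for penalties $0\le\lambda\le1$ minimizes an upper bound that does decompose. In their experiments with decision stumps, the two algorithms have similar accuracy.

That work leaves open whether enumeration is really necessary. Other weights, or more calls per round, might reproduce EBBoost. The efficiency guarantee in [11] covers only $\lambda=0$ with a fixed error rate, and we know of no lower bound for this question.

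This paper gives three results.

- For $0<\lambda<1$, the fraction of the progress of an EBBoost round that reweighting can guarantee has the sharp threshold $(3+\lambda)/4$ (Theorems 3 and 4). The weights of VadaBoost, combined with an exact line search, approach this threshold when the available progress is small.
- For $0<\lambda<1$, there are problems that EBBoost learns in a constant number of rounds, and on which reweighting is barely better than guessing unless the number of calls is almost linear in the size of the class (Theorem 6).
- For $\lambda>1$, calls with signed weights attain every fraction below one. Polynomially many such calls reproduce any fixed number of rounds exactly (Theorem 7).

The closest earlier lower bound that we know is due to Lee, Onn and Weismantel [6]. They show that exact nonlinear optimization over an independence system can require exponentially many calls to a linear optimization oracle. Like them, we hide a solution that few linear queries expose. Random weak learners have been used in lower bounds for boosting since Freund [3]. His setting assumes weak learnability, under which AdaBoost succeeds with few calls. No such assumption is made here.

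Throughout, $(X_i,y_i)_{i=1}^n$ is a training set with $y_i\in\{\pm1\}$, and $\hat{\mathbf E}$ is the average over it. The class $\mathcal H$ of weak learners $G:\mathcal X\to\{\pm1\}$ is finite and closed under negation. We write $\bar\lambda=1-\lambda$, and logarithms are natural.

## 2 Algorithms

For $z\in\mathbf R^n$ and $\lambda\ge0$, define a seminorm by
$$\|z\|^2=\bar\lambda(\hat{\mathbf E}z)^2+\lambda\hat{\mathbf E}z^2=(\hat{\mathbf E}z)^2+\lambda\hat{\mathbf E}(z-\hat{\mathbf E}z)^2 .$$
Up to a factor $n^2$, the cost in [10, 11] is $C(f)=\|\ell\|^2$, where $\ell_i=e^{-y_if(X_i)}$. The *progress* of $G$ at $f$ is
$$\Delta(G)=1-\inf_{\alpha\in\mathbf R} C(f+\alpha G)/C(f),$$
and $\Delta_*$ denotes its maximum over $\mathcal H$. EBBoost starts from $f=0$. In each round it adds a weak learner of progress $\Delta_*$ with the optimal coefficient. If that learner makes no mistakes, the coefficient is infinite and the run ends.

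A *call* with weights $v\in\mathbf R^n$ returns a $G\in\mathcal H$ that maximizes the score $\hat{\mathbf E}[v\,yG]$. Ties are broken by a fixed ordering of $\mathcal H$. A negative weight amounts to flipping a label.

A *reweighting algorithm* is any randomized procedure that sees the training set and accesses $\mathcal H$ only through calls. It receives each returned $G$ as a function on all of $\mathcal X$. In our lower bounds it may use signed weights and unlimited computation, and it may know the distribution from which the problem was drawn.

When discussing one round, we rescale $\ell$ so that $\|\ell\|=1$. Put
$$\mu=\hat{\mathbf E}\ell\le1,\qquad u=\lambda\ell^2+\bar\lambda\mu\ell .$$
Then $\hat{\mathbf E}u=1$, and $u$ is proportional to the weights of VadaBoost. Let $I$ and $J$ be the examples that $G$ classifies correctly and incorrectly. Define
$$\gamma=\hat{\mathbf E}[u\,yG],\qquad x=\hat{\mathbf E}[\ell 1_J],\qquad \xi=\hat{\mathbf E}[\ell\,yG]=\mu-2x,$$
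$$p=\|\ell1_I\|,\qquad q=\|\ell1_J\|,\qquad d=p-q,\qquad\sigma=p+q .$$
We call $\gamma$ the *edge* of $G$.

**Lemma 1** *For every $\lambda\ge0$ we have $\sigma\ge1$, $q\ge x$, $p\ge\mu-x$, and*
$$p^2=\tfrac{1+\gamma}2-\bar\lambda x(\mu-x),\qquad q^2=\tfrac{1-\gamma}2-\bar\lambda x(\mu-x),\tag{1}$$
$$\Delta(G)=d^2,\qquad\gamma=d\sigma,\qquad\sigma^2=2-d^2-\bar\lambda(\mu^2-\xi^2).\tag{2}$$
*If $p,q>0$, the optimal coefficient is $\frac12\log(p/q)=\operatorname{artanh}(\gamma/\sigma^2)$, and $G$ has edge zero after this step.*

**Proof** The inequalities follow from the triangle inequality and from $\|z\|\ge|\hat{\mathbf E}z|$. A step of length $\alpha$ gives the cost
$$p^2e^{-2\alpha}+q^2e^{2\alpha}+2\bar\lambda x(\mu-x).$$
This equals $1$ at $\alpha=0$, so its infimum is $1-(p-q)^2$. The minimum is attained when $pe^{-\alpha}=qe^{\alpha}$. Expanding $u$ gives $\hat{\mathbf E}[u1_I]=p^2+\bar\lambda x(\mu-x)$, and likewise for $J$ and $q$. This is (1). The difference and the sum of the two equations in (1) give the rest of (2). After the optimal step the new values of $p$ and $q$ agree, so the new edge is zero. ∎

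For $\lambda\in\{0,1\}$, the quantity $d$ is an increasing function of $\gamma$ alone, so one call implements a round of EBBoost. For $0<\lambda<1$, equation (1) shows that $\sigma$ increases strictly with $|\xi|$ when $\gamma$ is fixed. Hence, *of two weak learners with the same positive edge, EBBoost strictly prefers the one with smaller $|\xi|$.* Both lower bounds exploit this preference.

## 3 Derivation of a weighted step

In this section $0<\lambda<1$, and we put $c=\sqrt{(3+\lambda)/4}$ and $d_*=\sqrt{\Delta_*}$. We first show that one call can test a guess for $d_*$.

**Lemma 2** *For every $t\in(0,1)$ there are nonnegative weights $v^t$, depending only on $t,\lambda$ and $\ell$, with the following property. If $d_*\ge t/c$, the call with weights $v^t$ returns a $G$ with $d(G)\ge t$.*

**Proof** For $x\in[0,\mu]$, let
$$R(x)=\sqrt{2-t^2-\bar\lambda\mu^2+\bar\lambda(\mu-2x)^2},\qquad P=\frac{R+t}2,\qquad Q=\frac{R-t}2 .$$
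The function $R$ is convex, with $R\le R(0)$ and $|R'|<2$. Thus $Q(x)-x$ is strictly decreasing, and it is positive at $0$. Let $z>0$ be the largest $x\in[0,\mu]$ with $x\le Q(x)$. For $x\le z$, substituting $\gamma=tR(x)$ in (1) gives $p=P(x)$ and $q=Q(x)$, so that $d=t$.

Let $L$ be the affine function that agrees with $tR$ at $0$ and $z$. We prove two claims about an arbitrary weak learner.

*(a) If $\gamma\ge L(x)$, then $d\ge t$.* For $x\le z$, convexity gives $\gamma\ge tR(x)$. The claim follows because $d$ increases with $\gamma$ when $x$ is fixed.

Suppose that $x>z$. Then $z<\mu$, so $Q(z)=z$. By (1) and $q\ge x$,
$$\gamma\le B(x):=1-2x^2-2\bar\lambda x(\mu-x).$$
The function $B$ is concave, $B(z)=L(z)$, and $B(0)=1>L(0)$. Therefore $B(x)<L(x)$, so this case cannot occur.

*(b) If $\gamma<L(x)$, then $d<t/c$.* For $x>z$ we even have $d<t$. Otherwise (2) would give $\sigma\le R(x)$, and hence $q\le Q(x)<x$.

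Now let $x=\theta z$ with $\theta\in[0,1]$. Let $\tilde p,\tilde q$ be the values given by (1) with $L(x)$ in place of $\gamma$. Then
$$\tilde q^2=(1-\theta)Q(0)^2+\theta Q(z)^2-\bar\lambda\theta(1-\theta)z^2\ \ge\ c^2\big((1-\theta)Q(0)+\theta Q(z)\big)^2 .$$
Here we used $z\le Q(z)\le Q(0)$, $\theta(1-\theta)\le1/4$, and convexity of the square. The same inequality holds for $\tilde p$ and $P$. Adding square roots gives $\tilde p+\tilde q\ge cL(x)/t$. Therefore
$$d<\tilde p-\tilde q=\frac{L(x)}{\tilde p+\tilde q}\le \frac tc .$$

Let $L'$ be the slope of $L$, and set $v^t=u+L'\ell/2$. These weights are nonnegative because $L'\ge tR'(0)\ge-2\bar\lambda\mu$. The call maximizes $\gamma+L'\xi/2$, or equivalently $\gamma-L(x)$. If $d_*\ge t/c$, the maximum of $\gamma-L(x)$ is nonnegative by (b), and (a) applies to the returned learner. ∎

---

**Algorithm 1** One round with $k+1$ calls

1. Call with weights $u$ to obtain $G_1$, with edge $\gamma_1$. If $\gamma_1=0$, stop.
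2. Set $G\leftarrow G_1$, $t_-\leftarrow\gamma_1/\sqrt2$ and $t_+\leftarrow\gamma_1$.
3. Repeat $k$ times: set $t\leftarrow(t_-+t_+)/2$ and call with weights $v^t$ to obtain $G'$. If $d(G')\ge t$, set $G\leftarrow G'$ and $t_-\leftarrow t$. Otherwise set $t_+\leftarrow t$.
4. Add $G$ to $f$ with the optimal coefficient.

---

**Theorem 3** *Let $0<\lambda<1$. For every training set, class and current function $f$, Algorithm 1 finds a weak learner with*
$$\Delta(G)\ge(1-2^{-k})\,\frac{3+\lambda}4\,\Delta_* .$$
*Its first call, which is the call made by VadaBoost, satisfies*
$$\Delta(G_1)\ge\Big(\frac{3+\lambda}4-\frac32\sqrt{\Delta_*}\Big)\Delta_* .$$

**Proof** Since $1\le\sigma\le\sqrt2$, we have $d_*\le\gamma_1\le1$ and $d(G_1)\ge\gamma_1/\sqrt2$. We may assume $\gamma_1>0$. By Lemma 2, the inequalities $d(G)\ge t_-$ and $t_+\ge cd_*$ hold throughout. At the end, $t_-/t_+\ge1-2^{-k}(\sqrt2-1)$. Squaring gives the first claim.

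For the second claim, let the subscripts $1$ and $*$ refer to $G_1$ and to a learner with $d=d_*$. Since $\gamma_1\ge\gamma_*$, we have $d_1/d_*\ge\sigma_*/\sigma_1$. Lemma 1 gives $|\xi_1|\le p_1=(\sigma_1+d_1)/2$. By (2),
$$\sigma_*^2\ \ge\ \sigma_1^2+d_1^2-d_*^2-\bar\lambda\xi_1^2\ \ge\ c^2\sigma_1^2-\tfrac12\sigma_1d_1-d_*^2 .$$
Divide by $\sigma_1^2\ge1$ and use $d_1\le d_*\le1$. ∎

## 4 How good can a weighted step be?

The constant in Theorem 3 cannot be improved, even in the second round of an actual run. We assume that an algorithm selects one of the weak learners returned to it. This loses nothing, since one more call tests any guessed vector of predictions.

**Theorem 4** *Let $0<\lambda<1$ and $\epsilon>0$. There is a $\beta>0$ such that, for infinitely many $n$, there is a random class on $n$ examples with the following properties. The first round of EBBoost always produces the same function $f$. At this $f$, any reweighting algorithm making at most $e^{\beta n}$ calls finds a weak learner with*
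$$\Delta(G)\ge\Big(\frac{3+\lambda}4+\epsilon\Big)\Delta_*$$
*with probability at most $e^{-\beta n}$.*

**Proof** Identify $G$ with the vector $g=(y_iG(X_i))_i$. Take rational numbers $\pi,\eta\in(0,1/4)$ and $\zeta>0$ with $\zeta^2\le\pi\eta^2/4$. Let $g_0$ equal $+1$ on a first group of $(1-\pi)n$ examples and $-1$ on the remaining group.

The *type* of a vector is the pair of its averages on the two groups. *Candidates* are the sign vectors of type $(\zeta,\zeta)$. *Decoys* are the sign vectors of the two types
$$(\zeta,\zeta)\pm(1-\eta)(1,-1).$$
Choose $n$ so that all three types are realized. Let $\mathcal H_0$ consist of $g_0$, all decoys, and their negations. Let $\mathcal H=\mathcal H_0\cup\{\pm g_*\}$, where $g_*$ is a uniformly random candidate. Ties favor $\mathcal H_0$.

*The first round.* At $f=0$, the quantity $d$ increases with the unweighted edge. That edge is $1-2\pi$ for $g_0$. For every other learner it is at most $\zeta+(1-\eta)(1-2\pi)<1-2\pi$. Hence EBBoost selects $g_0$.

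Before this step, $g_0$ has $x=\pi$ and $q^2=\bar\lambda\pi^2+\lambda\pi$. As $\pi\to0$, we get $x/q\to0$ and $(\mu-x)/p\to1$. Both ratios are unchanged by the step and by rescaling. After the step, $p=q$ and $2p^2+2\bar\lambda x(\mu-x)=1$. Consequently, in the second round,
$$\mu^2\to\tfrac12\quad\text{and}\quad\xi(g_0)^2\to\tfrac12\qquad\text{as }\pi\to0 .$$

*The second round.* Now $g_0$ has edge zero, so each group carries half of the weight $u$. All candidates and decoys therefore have edge $\zeta$. Candidates have $\xi=\zeta\mu$, whereas decoys have $\xi=\zeta\mu\pm(1-\eta)\xi(g_0)$. By (2), as $\zeta\to0$,
$$\frac{\Delta(\text{decoy})}{\Delta(g_*)}\to\frac{2-\bar\lambda\mu^2}{2-\bar\lambda\mu^2+\bar\lambda(1-\eta)^2\xi(g_0)^2}.$$
As $\pi,\eta\to0$, the right side tends to $(3+\lambda)/4$. Fix the parameters so that the ratio on the left is below $(3+\lambda)/4+\epsilon$. An algorithm then succeeds only if some call returns $\pm g_*$.

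*One call exposes few candidates.* Fix weights $v$. Let $F$ be the set of candidates that score strictly higher than every member of $\mathcal H_0$. Suppose $F$ is nonempty, and let $\bar g$ be its centroid. Then $\bar g$ has type $(\zeta,\zeta)$ and lies outside the convex hull of the decoys.

We claim that $|\bar g_i|$ averages more than $\eta$ on at least one group. Otherwise, choose $r_i\in[0,1-|\bar g_i|]$ with average $1-\eta$ on each group. The two vectors $(\bar g_i\pm r_ig_{0,i})_i$ lie in $[-1,1]^n$ and have the decoy types. The points of the cube with a given decoy type form a product of two hypersimplices, whose vertices are decoys. The midpoint $\bar g$ would thus lie in the convex hull of the decoys, a contradiction.

It follows that $\sum_i\bar g_i^2\ge\pi\eta^2n$. The entropy of a sign with mean $a$ lies between $\log2-a^2$ and $\log2-a^2/2$. Subadditivity of entropy gives $|F|\le2^ne^{-\pi\eta^2n/2}$. The standard entropy estimate for binomial coefficients shows that there are at least $(n+1)^{-2}2^ne^{-\zeta^2n}$ candidates. Hence
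$$\Pr[g_*\in F]\le(n+1)^2e^{-\pi\eta^2n/4}.$$

Finally, run the algorithm on $\mathcal H_0$. Its weights in this run are independent of $g_*$. The run on $\mathcal H$ is identical until one of these weight vectors exposes $g_*$ or $-g_*$. A union bound over the calls and the two signs proves the theorem for $\beta=\pi\eta^2/10$ and large $n$. ∎

## 5 A limitation of boosting by reweighting

Losing less than a quarter of the progress in a round might seem harmless. However, a missed weak learner can lead EBBoost to other learners whose vote is accurate, although each is almost useless alone. This section builds such a problem.

To keep the number of decoys small, we use a noise stability property of halfspaces. Its proof uses Peres's random partition argument [9], in the form for sets of small measure used by Kane [5].

**Lemma 5** *Let $b$ be uniform on $\{\pm1\}^n$. Obtain $b'$ by flipping each coordinate independently with probability $\delta\le1/4$. If $E$ is a halfspace and $a=\Pr[b\in E]$, then*
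$$\Pr[b\in E,\ b'\in E]\ge a^{1+12\delta}/8 .$$

**Proof** Assume $0<a<1$, and let $k=\lceil8\log(1/a)\rceil+2$. Assign the coordinates independently and uniformly to $k$ buckets. For $z\in\{\pm1\}^k$, let $b^z$ be $b$ with bucket $j$ multiplied by $z_j$. The set $E'=\{z:b^z\in E\}$ is a halfspace, and its measure $a'$ has expectation $a$.

A halfspace is increasing or decreasing in each coordinate. The probability that a uniform $z$ lies in $E'$ and leaves it when one random coordinate is flipped is therefore
$$\frac1k\sum_j\big|\mathbf E[z_j1_{E'}]\big|\le a'\sqrt{2\log(1/a')/k}.$$
To see the inequality, let $Z=\sum_j\pm z_j$ with the appropriate signs. Jensen's inequality gives $e^{s\mathbf E[Z\mid E']}\le e^{s^2k/2}/a'$, and we optimize over $s$.

The bound is concave in $a'$, so its expectation is at most $a/2$. Flipping a random bucket flips each original coordinate independently with probability $1/k$. At this noise level, both points thus lie in $E$ with probability at least $a/2$.

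At any noise level $\delta$, Fourier expansion gives $\Pr[b,b'\in E]=a\,\mathbf E(1-2\delta)^{W}$. Here $W$ is the size of a random set $U$ drawn with probability $\widehat{1_E}(U)^2/a$. Put $r=1+2\delta k$, so that $1-2\delta\ge e^{-4\delta}\ge(1-2/k)^r$. By Jensen's inequality,
$$\mathbf E(1-2\delta)^W\ge\big(\mathbf E(1-2/k)^W\big)^r\ge2^{-r}\ge a^{12\delta}/8 .\qquad∎$$

A *problem* consists of a finite domain with the uniform distribution, a labeling of the domain, and a class $\mathcal H$. The training examples are drawn iid after the problem is fixed.

**Theorem 6** *Let $0<\lambda<1$ and $0<\epsilon<1/2$. There are constants $S$ and $C_0$ such that, for all large $M$, there is a distribution over problems with $|\mathcal H|\le M$ for which the following hold with $n=\lceil C_0\log M\rceil$ examples.*

1. *After $S$ rounds, and with any tie-breaking, EBBoost has expected test error at most $\epsilon$.*
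2. *Every reweighting algorithm that makes at most $M^{1-\epsilon}$ calls has expected test error at least $1/2-\epsilon$, whatever form of classifier it outputs.*

**Proof** We describe the problem, follow EBBoost on it, and then bound what calls can reveal.

*Construction.* Let $\delta=\epsilon/24$ and $A=5/(\lambda\delta)$. Fix an even integer $K>A+2$ and an integer $k\ge2/\epsilon$. Put $T=kK^2+2$ and $S=T+1$.

Define a random vector $s\in\{\pm1\}^T$ as follows. Its sum is $K$ with probability $k/(k+1)$ and $-kK$ otherwise. Given the sum, the vector is uniform. The sum has mean zero and second moment $T-2$. Thus each $s_t$ is a uniform sign, and
$$\mathbf E[s_ts_{t'}]=-\eta\quad(t\ne t'),\qquad\eta:=\frac2{T(T-1)} .$$
It is well known that unbiased, nearly uncorrelated signs can have such a biased majority; see [1].

Let $\zeta>0$ be a small constant, let $N=\lfloor M/5\rfloor$, and take a domain of size $m=\lceil4n^2/\epsilon\rceil$. At each point, independently of the other points, draw the following independent objects:

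- a uniform label $y$;
- a flag that marks the point as *easy* with probability $\zeta$;
- a sign $s_0$ with mean $A\zeta$;
- a copy of $s$;
- $N$ pairs of uniform signs $(r_i,r_i')$, where the two signs of a pair differ with probability $\delta$.

Set $h_0=ys_0$ everywhere. For $1\le t\le T$ and $1\le i\le N$, set $h_t=b_i=b_i'=y$ on easy points. Elsewhere, set $h_t=ys_t$, $b_i=r_i$ and $b_i'=r_i'$. The *decoys* are the majority votes $D_i^\pm=\operatorname{maj}(b_i,b_i',\pm h_0)$. They satisfy
$$D_i^++D_i^-=b_i+b_i'.\tag{3}$$
Let $\mathcal H_0$ consist of $h_0$, the decoys, and their negations. Let $\mathcal H=\mathcal H_0\cup\{\pm h_1,\dots,\pm h_T\}$, with ties in calls favoring $\mathcal H_0$. We call $h_1,\dots,h_T$ *hidden*. For large $M$, we have $|\mathcal H|\le4N+2T+2\le M$.

*EBBoost with exact averages.* First replace sample averages by expectations over the objects drawn at one point. Constants in $O(\cdot)$ depend only on $\lambda$ and $\epsilon$. Given the flag, $s_0$ and $s$, the mean of $yD_i^\pm$ is $1$ on easy points and $\pm\delta s_0$ elsewhere. For distinct $t,t'\ge1$, this gives
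$$\mathbf E[yh_0]=A\zeta,\qquad \mathbf E[yh_t]=\zeta,\qquad \mathbf E[yD_i^\pm]=(1\pm\delta A)\zeta+O(\zeta^2),$$
$$\mathbf E[h_th_{t'}]=-\eta+O(\zeta),\qquad\mathbf E[h_0D_i^\pm]=\pm\delta+O(\zeta).$$
Both $\mathbf E[h_0h_t]$ and $\mathbf E[h_tD_i^\pm]$ are $O(\zeta)$.

Suppose $f$ combines $h_0,\dots,h_T$ with coefficients $O(\zeta)$. Then $\mathbf E[yf]=O(\zeta^2)$. Expanding the exponential gives $\mu=1+O(\zeta^2)$ and
$$\gamma(G)=\mathbf E[yG]-(1+\lambda)\mathbf E[fG]+O(\zeta^2),\qquad\xi(G)=\mathbf E[yG]-\mathbf E[fG]+O(\zeta^2).\tag{4}$$
By Lemma 1, $\sigma^2=1+\lambda+O(\zeta^2)$ for every $G\in\mathcal H$. For small $\zeta$, a lead of order $\zeta$ in absolute edge therefore decides the selection. The step is $\gamma/(1+\lambda)+O(\zeta^2)$.

In round one, $A>1+\delta A$, so EBBoost selects $h_0$ with coefficient $A\zeta/(1+\lambda)+O(\zeta^2)$.

In round two, the edge of $h_0$ is exactly zero, and the losses depend only on $s_0$. Every hidden learner and every decoy therefore has edge exactly $\zeta$. Moreover,
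$$\xi(h_t)=\zeta\mu,\qquad\xi(D_i^\pm)=\zeta\mu\pm(1-\zeta)\delta\,\xi(h_0).$$
By (4), $\delta\xi(h_0)=5\zeta/(1+\lambda)+O(\zeta^2)$. Since $5/(1+\lambda)>2$, every decoy has strictly larger $|\xi|$ than the hidden learners. By the observation after Lemma 1, EBBoost selects a hidden learner.

Suppose that $j$ distinct hidden learners have been selected, where $1\le j<T$. Suppose also that the $i$th of them received coefficient $(1+\eta)^{i-1}\zeta/(1+\lambda)+O(\zeta^2)$. By (4), the edges are as follows, up to $O(\zeta^2)$.

| Weak learner | Edge |
|---|---|
| $h_0$ | $0$ |
| a decoy | $\zeta$ |
| the $i$th selected hidden learner | $\big((1+\eta)^j-(1+\eta)^i\big)\zeta$ |
| an unused hidden learner | $(1+\eta)^j\zeta$ |

An unused hidden learner is selected next, and the induction continues. After $S$ rounds, each hidden learner has been used once. We have
$$\sum_{j=1}^T\big((1+\eta)^{j-1}-1\big)\le(1+\eta)^T\eta\binom T2=(1+\eta)^T<2 .$$
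Hence, at every point that is easy or has $\sum_ts_t=K$,
$$(1+\lambda)\,yf/\zeta\ge K-2-A-O(\zeta)>0 .\tag{5}$$
Fix $\zeta$ small enough for all these comparisons, and so that $(1+A)\zeta\le\epsilon/2$.

*EBBoost on the sample.* Let $\omega=(yh_0,\dots,yh_T)$ be the profile of a point. While $f$ lies in the span of $h_0,\dots,h_T$, the progress and step of $G$ are determined by the coefficients of $f$ and by the statistics
$$\hat{\mathbf E}[1_{\omega=w}],\qquad\hat{\mathbf E}[yG\,1_{\omega=w}],\qquad w\in\{\pm1\}^{T+1}.$$
They depend continuously on these quantities near the values above. The expected statistics of $D_i^\pm$ do not depend on $i$ or $N$. Apart from the immaterial choice between $G$ and $-G$, the only ties for the best learner were among unused hidden learners, which have finitely many possible orders.

There is therefore a constant $\tau>0$, independent of $M$, with the following property. If all statistics are within $\tau$ of their expectations, EBBoost selects $h_0$ and then every hidden learner once, and $yf>0$ at all points covered by (5).

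The sample contains a repeated point with probability at most $n^2/m\le\epsilon/4$. Given distinct points, the objects drawn at them are iid. By Hoeffding's inequality, some statistic deviates by more than $\tau$ with probability at most $2^{T+2}(M+1)e^{-n\tau^2/2}$. This is at most $\epsilon/4$ for $C_0=4/\tau^2$ and large $M$. The expected fraction of points not covered by (5) is at most $1/(k+1)\le\epsilon/2$. This proves part 1.

*Calls rarely return a hidden learner.* Condition on the sample, the labels, the flags and $h_0$. Restrict all functions to the distinct sample points that are not easy. On the resulting cube, of dimension at most $n$, the pairs $(b_i,b_i')$ are independent and distributed as in Lemma 5. Each $h_t$ is uniform on this cube and independent of all the functions $b_i,b_i'$.

Put $a_0=N^{-1+12\delta}$. By Sauer's lemma, halfspaces cut out at most $2^{(n+1)^2}$ subsets of the cube. By Lemma 5, the probability that some halfspace of measure at least $a_0$ contains no complete pair is at most
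$$2^{(n+1)^2}\exp\big(-Na_0^{1+12\delta}/8\big)=2^{(n+1)^2}\exp\big(-N^{144\delta^2}/8\big)=o(1).$$

Assume that every such halfspace contains a pair. Given weights $v$, consider the vectors in the cube that, when extended by $y$ on easy points, score strictly higher than all of $\mathcal H_0$. They form a halfspace. By (3), this halfspace contains no complete pair, so its measure is below $a_0$. The same holds for $-v$.

Now run the algorithm on $\mathcal H_0$. Under our conditioning, this run is independent of each $h_t$. The run on $\mathcal H$ is identical until some $\pm h_t$ scores strictly higher than all of $\mathcal H_0$. The two runs therefore differ with probability at most
$$o(1)+2TM^{1-\epsilon}N^{-1+\epsilon/2}=o(1).$$

*The other learners reveal almost nothing.* The output of the run on $\mathcal H_0$ is determined by the labeled sample, $h_0$, the functions $b_i,b_i'$, and the algorithm's randomness. Condition on all of these and on the flags. At a point that is neither easy nor sampled, the label equals $h_0$ with probability $(1+A\zeta)/2$. The expected test error of the run on $\mathcal H$ is thus at least
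$$(1-\zeta)\Big(1-\frac nm\Big)\frac{1-A\zeta}2-o(1)\ \ge\ \frac12-\epsilon$$
for large $M$. This proves part 2. ∎

EBBoost makes at most $SM$ evaluations on these problems. Part 2 shows that calls cannot reduce this count by any fixed power of $M$. It applies to VadaBoost with any penalty, to AdaBoost, and to methods that refit all coefficients after each call.

## 6 Penalties above one

The derivation of VadaBoost requires $\lambda\le1$. For larger penalties, however, the obstructions above disappear once signed weights are allowed. The selection rule becomes a concave minimization in two dimensions. Solving such problems with a linear oracle is a known technique in mean-risk optimization [8].

**Theorem 7** *Let $\lambda>1$ and allow signed weights.*

1. *For every fixed $S$, a run of $S$ rounds of EBBoost, with some tie-breaking, can be produced with a number of calls polynomial in $n$.*
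2. *In any round and for any $0<\epsilon<1$, $O(\lambda^2/\epsilon^2)$ calls find a weak learner with progress at least $(1-\epsilon)\Delta_*$.*

**Proof** Map $G$ to the point $(\hat{\mathbf E}[\ell1_J],\hat{\mathbf E}[\ell^21_J])$. Since $\bar\lambda<0$, the cost after a step of fixed length is a concave function of this point. So is its infimum over step lengths. Some vertex of the convex hull of these points is therefore optimal.

A call optimizes any linear function over the points. In the first $S$ rounds the losses take at most $2^S$ values, so the number of points is $V\le(n+1)^{2^S}$. Describe the hull of the points found so far by $O(V)$ half-planes, and make one call for each. Either a new point appears or the hull is complete. Thus $O(V^2)$ calls per round suffice, which proves part 1.

For part 2, one call gives the largest edge $\gamma_1$, which we may assume is positive. Put $\psi(\xi)=2+(\lambda-1)(\mu^2-\xi^2)$, which lies in $[2,1+\lambda]$. By (2), every learner satisfies $\gamma^2=\Delta(\psi(\xi)-\Delta)$. The function
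$$\Gamma(\xi)=\sqrt{\Delta_*(\psi(\xi)-\Delta_*)}$$
is concave on $[-\mu,\mu]$. An optimal learner with positive edge lies on its graph. The slope $t_*$ at that point satisfies $|t_*|\le(\lambda-1)\gamma_1$.

Call with weights $u-t\ell$ for all $t$ in a grid on $[-(\lambda-1)\gamma_1,(\lambda-1)\gamma_1]$ with spacing at most $\rho=\epsilon^2\gamma_1/(4(1+\lambda))$. For the grid point nearest $t_*$, concavity shows that the returned learner has $\gamma\ge\Gamma(\xi)-2\rho$. Both $\gamma_1$ and $\Gamma(\xi)$ are at most $\sqrt{(1+\lambda)\Delta_*}$. Hence
$$(\Delta_*-\Delta)\big(\psi(\xi)-\Delta_*-\Delta\big)=\Gamma(\xi)^2-\gamma^2\le4\rho\,\Gamma(\xi)\le\epsilon^2\Delta_* .$$
If $\Delta<(1-\epsilon)\Delta_*$, the two factors on the left would exceed $\epsilon\Delta_*$ and $\epsilon$ respectively, a contradiction. ∎

## 7 Conclusions

With signed weights and subexponentially many calls, the threshold for the guaranteed fraction of an EBBoost round is $\min\{1,(3+\lambda)/4\}$ for every $\lambda>0$. At $\lambda=0$ it is one. For $0<\lambda<1$ and small progress, the weights of VadaBoost with an exact line search are already asymptotically optimal in this sense. In the same range of $\lambda$, no reweighting algorithm can match the accuracy of EBBoost on all classes without a number of calls close to the cost of enumeration.

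The lower bounds use specially constructed classes accessed as black boxes, and Theorem 6 concerns EBBoost stopped after a prescribed number of rounds. Whether comparable gaps occur for standard classes such as decision trees remains open.
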